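\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{booktabs,tabularx,amssymb,mathtools,amsthm,float,algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathsf F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cR}{\mathcal R}
\newcommand{\Rmc}{\mathcal R_{\mathrm{mc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Implicit Bias of Muon with Finite Newton--Schulz Iterations:\\ The Best Norm and Its Sharp Margin Ratio}
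\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On separable data, Muon maximizes the spectral margin when it uses exact polar factors, and the Frobenius margin when it uses finitely many Newton--Schulz steps with a positive stabilizer. We determine which margin it favors in the remaining case of finitely many steps and no stabilizer. Let $u$ be the slope of the composite polynomial at zero. For one weight matrix of any size, the iterates attain an $\Omega(u^{-1/8})$ fraction of the maximum margin in an explicit norm built from the spectral, Schatten-4, and Frobenius norms. No norm does better in order on large matrices, even for multiclass cross-entropy. The same norm is optimal up to an absolute constant at every size and depth. For the original five-step quintic, the best fraction lies between $1/6$ and $3/5$. With two or more separately normalized blocks, the sharp order becomes $u^{-1/2}$. Exact margin maximization holds in rank two for monotone polynomials. From rank three on, it fails for every norm once the polynomial has three monomials. For the quintic, the direction can fail to converge on four examples. All results allow fixed Nesterov momentum.
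\end{abstract}

\section{Introduction}
Muon divides the momentum of each weight matrix by its Frobenius norm and passes the result through a few Newton--Schulz steps \citep{Jordan2024}. On separable data the weights diverge, and the learned classifier is described by their direction. Gradient descent selects the Euclidean max-margin direction \citep{Soudry2018}, and steepest descent in a norm maximizes the margin in that norm \citep{Gunasekar2018}. We ask which norm plays this role for the finite Newton--Schulz update.

Earlier work answers the question at two extremes. \citet{Fan2025} prove that exact-polar Muon maximizes the spectral margin, and \citet{Gronich2026} obtain the corresponding KKT conditions for homogeneous networks. \citet{Wu2026} fix the number of steps and add a stabilizer $\varepsilon>0$ to the normalization. The gradient eventually becomes small relative to $\varepsilon$, the update becomes nearly linear, and the bias is Frobenius. At fixed depth with $\varepsilon=0$, they compute the trajectory for a single example and show that it can maximize neither margin. This leaves open whether some other margin is maximized, and what holds on general data. Their bound on the spectral alignment defect of the cubic iteration is informative only when the depth grows with the matrix size. Table~\ref{tab:comparison} places our results beside these.

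\begin{table}[H]
\centering
\caption{Margin guarantees for Muon on separable data. NS stands for Newton--Schulz, and $u$ is the slope at zero of the composite polynomial. Our fractions are worst cases over datasets and matrix sizes.}
\label{tab:comparison}
\footnotesize
\begin{tabularx}{\textwidth}{@{}lll>{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Work}&\textbf{Orthogonalization}&\textbf{Setting}&\textbf{Conclusion}\\
\midrule
\citet{Fan2025}&Exact polar&Linear, multiclass&Maximum spectral margin\\
\citet{Gronich2026}&Exact polar&Homogeneous&Spectral KKT point, if the direction converges\\
\citet{Wu2026}&Fixed NS, $\varepsilon>0$&Linear, binary&Maximum Frobenius margin\\
\citet{Wu2026}&Fixed NS, $\varepsilon=0$&One example&Can miss both margins\\
\midrule
\textbf{Theorem~\ref{thm:one}}&Fixed NS, $\varepsilon=0$&Linear, one block&Best fraction over all norms is $\Theta(u^{-1/8})$\\
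\textbf{Theorem~\ref{thm:many}}&Fixed NS, $\varepsilon=0$&Linear, $L\ge2$ blocks&Best fraction over all norms is $\Theta(u^{-1/2})$\\
\bottomrule
\end{tabularx}
\end{table}

The difficulty is that a fixed polynomial $\phi$ is far from the polar map on small singular values, and a large matrix can have many of them. Our starting point is an idea that \citet{Peng2026} use for nonconvex stationarity. They control the gain $\phi(s)/s$ instead of the polar error. Since the normalized singular values satisfy $\sum_is_i^2=1$, the energy $\sum_i\phi(s_i)^2$ is at most $u$ times the alignment $\sum_is_i\phi(s_i)$, and the alignment is bounded below, whatever the rank. We use this one alignment quantity to bound three Schatten norms of the update and the dual norms of the gradient simultaneously. Balancing the bounds identifies a norm, and a pair of explicit spectra shows that it is optimal.

Several other ingredients are borrowed. The passage from descent to margins follows \citet{Gunasekar2018}, with relative momentum tracking as in \citet{Zhang2024} and \citet{Fan2025}. The view of finite Newton--Schulz as a damped polar map appears in \citet{Shulgin2026}. Our test against all norms is the two-cycle condition of homothetic revealed preference \citep{Varian1983,Heufer2019}, and the contrast between ranks two and three parallels the integrability problem of demand theory \citep{Samuelson1950}. The nonconvergent example realizes a rock--paper--scissors cycle of the kind studied by \citet{Gaunersdorfer1995}.

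Section~\ref{sec:main} first computes the worst-case margin ratio of an arbitrary norm. It then optimizes over norms, and finally treats exact maximization and convergence of the direction.

\section{Preliminary}
Let $\mathcal S=(\R^{d_1\times d_2})^L$ and $r=\min\{d_1,d_2\}$. A dataset consists of elements $A_i\in\mathcal S$ indexed by finite, nonempty, disjoint sets $I_1,\dots,I_n$. The objective is
\begin{equation}\label{eq:loss}
F(X)=\frac1n\sum_{j=1}^nF_j(X),\qquad F_j(X)=\log\Bigl(1+\sum_{i\in I_j}e^{-f_i(X)}\Bigr),\qquad f_i(X)=\ip{A_i}X.
\end{equation}
Singletons $I_j$ give logistic regression with matrix features, as in \citet{Wu2026}. For $L=1$, assigning to an example $(h,y)$ the matrices $(e_y-e_c)h^\top$, $c\ne y$, gives multiclass cross-entropy, as in \citet{Fan2025}.

Let $\phi$ be the odd polynomial obtained by composing the Newton--Schulz steps. For a nonzero matrix $N=U\diag(\sigma)V^\top$, the routine returns
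\[
\Psi(N)=U\diag\bigl(\phi(\sigma_i/\|N\|_\F)\bigr)V^\top,
\]
and $\Psi(0)=0$. On $\mathcal S$, the map $\Psi$ acts on each block separately. For a nonzero vector we write $\Psi(x)_i=\phi(x_i/\|x\|_2)$. Because $\Psi$ is odd, Algorithm~\ref{alg:muon} can be stated with negative gradients. The usual Nesterov rule is $\beta_2=\beta_1$.

\begin{algorithm}[H]
\caption{Full-batch layer-wise Muon with finite Newton--Schulz and no stabilizer}
\label{alg:muon}
\begin{algorithmic}[1]
\Require $X_1\in\mathcal S$, learning rates $\gamma_t>0$, $\beta_1\in[0,1)$, $\beta_2\in[0,1]$, $M_0=0$
\For{$t=1,2,\dots$}
\State $G_t\gets-\nabla F(X_t)$
\State $M_t\gets\beta_1M_{t-1}+(1-\beta_1)G_t$
\State $N_t\gets\beta_2M_t+(1-\beta_2)G_t$
\State $O_t\gets\Psi(N_t)$, \quad $X_{t+1}\gets X_t+\gamma_tO_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}[Separability]\label{as:sep}
Some $X\in\mathcal S$ has $\ip{A_i}X>0$ for all $i$.
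\end{assumption}

\begin{assumption}[Learning Rates]\label{as:lr}
$\gamma_t\to0$ and $\Gamma_t:=\sum_{j<t}\gamma_j\to\infty$.
\end{assumption}

\begin{assumption}[Clipped Gain]\label{as:gain}
For some $u\ge1$ and all $s\in[0,1]$,
\[
\tfrac23\min\{us,1\}\le\phi(s)\le\min\{us,\tfrac54\}.
\]
\end{assumption}

\begin{proposition}[The standard iterations]\label{prop:gain}
Let $\phi$ be the $J$-fold composition of $p$, with $J\ge1$. Assumption~\ref{as:gain} holds with $u=p'(0)^J$ for the cubic $p(s)=(3s-s^3)/2$ and for the quintic $p(s)=3.4445s-4.775s^3+2.0315s^5$.
\end{proposition}

For a norm $\|\cdot\|$ on $\mathcal S$ with dual $\|\cdot\|^\circ$, put $\mu(X)=\min_i\ip{A_i}X/\|X\|$ and $\mu^\star=\max_{X\ne0}\mu(X)$. Its \emph{margin ratio} is
\[
\cR(\|\cdot\|)=\inf_{\text{separable datasets}}\ \liminf_{t\to\infty}\frac{\mu(X_t)}{\mu^\star},\qquad X_1=0.
\]
Thus $\cR=1$ means that the algorithm always maximizes this margin. When $L=1$ and $d_1=d_2=k\ge4$ is a power of two, let $\Rmc\ge\cR$ be the same infimum over $k$-class cross-entropy datasets with one example per class.

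\paragraph{Scope of the assumptions.}
The three assumptions are in force from now on. The norm need not be unitarily invariant. It may depend on $\phi$ and on the dimensions, but not on the data. We write $\|\cdot\|_p$ for Schatten and $\ell_p$ norms, and $\asymp$ for equality up to absolute constants.

\section{Main Results}\label{sec:main}

\subsection{A common descent and alignment argument}
Define the alignment of a norm by
\[
\alpha(\|\cdot\|)=\inf_{G\in\mathcal S\setminus\{0\}}\frac{\ip G{\Psi(G)}}{\|G\|^\circ\,\|\Psi(G)\|}.
\]
The first theorem has a four-step proof: track the gradient in relative terms, derive descent, drive the loss to zero, and compare the margin with the path length.

\begin{theorem}[Margin ratio of an arbitrary norm]\label{thm:ratio}
For every norm, separable dataset, and initialization, $F(X_t)\to0$ and
\[
\liminf_{t\to\infty}\mu(X_t)\ge\alpha(\|\cdot\|)\,\mu^\star.
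\]
Moreover, $\cR(\|\cdot\|)=\alpha(\|\cdot\|)$.
\end{theorem}

\begin{corollary}[Homogeneous networks]\label{cor:hom}
In \eqref{eq:loss}, let the $f_i$ instead be $C^1$ and positively homogeneous of degree $D\ge1$. Suppose that $\|X_t\|\to\infty$, $\gamma_t\|X_t\|^{D-1}\to0$, and $X_t/\|X_t\|\to\bar X$ with $\min_if_i(\bar X)>0$. Then
\[
\min_i\ip{\nabla f_i(\bar X)}{\bar X}\ge\alpha(\|\cdot\|)\max_{\|V\|\le1}\min_i\ip{\nabla f_i(\bar X)}V.
\]
\end{corollary}

With $\alpha=1$, this is the KKT condition for margin maximization. The next test bounds the alignment of all norms at once.

\begin{proposition}[Two-point test]\label{prop:test}
If $\ip G{\Psi(G')}>0$ and $\ip{G'}{\Psi(G)}>0$, then every norm satisfies
\[
\alpha(\|\cdot\|)^2\le Q(G,G'):=\frac{\ip G{\Psi(G)}\,\ip{G'}{\Psi(G')}}{\ip G{\Psi(G')}\,\ip{G'}{\Psi(G)}}.
\]
\end{proposition}

\subsection{The optimal norm and dimension-independent margins}
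For a matrix $X$, define
\begin{equation}\label{eq:norm}
\|X\|_{(u)}=\max\bigl\{\|X\|_\op,\ u^{-1/4}\|X\|_4,\ u^{-5/8}\|X\|_\F\bigr\}.
\end{equation}

\begin{theorem}[Optimal norm for one block]\label{thm:one}
Let $L=1$ and $\rho=\min\{\max\{1,r/u\},\sqrt u\}$.
\begin{enumerate}
\item[(i)] $\displaystyle\cR(\|\cdot\|_{(u)})\ge\frac8{15(1+\rho^{1/4})}\ge\frac8{15(1+u^{1/8})}$.
\item[(ii)] Every norm has $\cR(\|\cdot\|)\le12\rho^{-1/4}$.
\item[(iii)] $\cR(\|\cdot\|_\op)\asymp\min\{1,\sqrt{u/r}\}$ and $\cR(\|\cdot\|_\F)\asymp\min\{u,r\}^{-1/2}$.
\end{enumerate}
All three statements also hold for $\Rmc$.
\end{theorem}

The best ratio is therefore of order $1$ for $r\le u$, of order $(u/r)^{1/4}$ for $u\le r\le u^{3/2}$, and of order $u^{-1/8}$ beyond that. The norm \eqref{eq:norm} attains all three orders, although its definition does not involve $r$.

\begin{corollary}[The five-step quintic]\label{cor:five}
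Let $L=1$ and $r\ge2$, and use the quintic with $J=5$. Then $\cR(\|\cdot\|_{(u)})>1/6$, while every norm has $\cR<3/5$. The same bounds hold for $\Rmc$.
\end{corollary}

Separate normalization changes the exponent, because a block with a negligible gradient still takes a full step.

\begin{theorem}[Optimal norm for several blocks]\label{thm:many}
Let $L\ge2$ and $\bar\rho=\min\{\max\{1,r/u\},u\}$. The norm $\max_l\max\{\|X^{(l)}\|_\op,\|X^{(l)}\|_\F/u\}$ has
\[
\cR\ge\frac8{15(1+\bar\rho^{1/2})},
\]
and every norm on $\mathcal S$ has $\cR\le6\bar\rho^{-1/2}$.
\end{theorem}

\subsection{Exact maximization and directional convergence}
The preceding bounds leave room for an exact answer when $r$ is small relative to $u$. For the cubic with $J\ge2$, the next theorem shows that one exists in rank two and in no higher rank.

\begin{theorem}[Rank threshold]\label{thm:exact}
Let $L=1$.
\begin{enumerate}
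\item[(i)] If $r=2$ and $\phi$ is nondecreasing on $[0,1]$, an explicit strictly convex, unitarily invariant norm has $\cR=1$. On every separable dataset, $X_t/\|X_t\|$ converges to its max-margin direction.
\item[(ii)] If $r\ge3$ and $\phi$ has at least three nonzero monomials, every norm has $\cR<1$. For $k\ge8$, every norm also has $\Rmc<1$.
\end{enumerate}
\end{theorem}

\begin{theorem}[No limiting direction]\label{thm:cycle}
Use the quintic with any $J\ge1$, and fix any admissible learning rates and momentum coefficients. There is a separable logistic regression problem with four examples in $\R^{9\times9}$ on which, from $X_1=0$, the sequence $X_t/\|X_t\|_\F$ does not converge.
\end{theorem}

\section{Discussion}

\subsection{Depth and dimension}
\begin{remark}[Depth needed for a spectral bias]
By Theorem~\ref{thm:one}(iii), a constant fraction of the spectral margin is guaranteed exactly when $u$ is at least of order $r$, that is, when $J\ge\log r/\log p'(0)-O(1)$. Saturating a flat spectrum needs only $u\ge\sqrt r$, which is half this depth.
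\end{remark}

\begin{remark}[Size of the constants]
The exponents are sharp, but we have not optimized the absolute constants. For the five-step quintic, $u\approx484.9$ and Theorem~\ref{thm:one}(ii) is vacuous. The upper bound in Corollary~\ref{cor:five} applies the same test to a different pair of spectra.
\end{remark}

\subsection{Normalization and implementation scope}
\begin{remark}[Source of the obstruction]
With a fixed normalizing constant, the Newton--Schulz map is the gradient of a spectral potential \citep{Peyre2026}. Division by $\|N\|_\F$ adds a nonsymmetric rank-one term to its Jacobian, which drives Theorems~\ref{thm:exact}(ii) and~\ref{thm:cycle}. The monomial condition cannot be dropped. For one cubic step, $\Psi(G)$ is a positive multiple of the gradient of $(3\|G\|_\F^4-\|G\|_4^4)^{1/4}$. This is a norm, because it is the $L^4$ norm of $\sum_i\sigma_i(G)\xi_i$ for i.i.d.\ symmetric $\xi_i$ with $\mathbb E\xi_i^2=1$ and $\mathbb E\xi_i^4=2$. Its dual has $\cR=1$ in every rank.
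\end{remark}

\begin{remark}[The stabilizer]
For one block, separability gives $N_t\ne0$. The stabilized iterates therefore converge to ours on each finite horizon as $\varepsilon\downarrow0$. Our results take this limit before $t\to\infty$, whereas the Frobenius theorem of \citet{Wu2026} keeps $\varepsilon$ fixed. We assume exact arithmetic, full batches, and no weight decay.
\end{remark}

\section{Conclusion}
Outside low rank and binomial maps, unstabilized finite Newton--Schulz Muon maximizes the margin of no fixed norm. It still attains a dimension-independent fraction of a suitable margin. The best fraction has order $u^{-1/8}$ for one block and $u^{-1/2}$ for several, and explicit norms attain both. The exact optimal constant for five quintic steps remains open, as does directional convergence for general monotone polynomials in rank at least three.

\begin{thebibliography}{99}\small
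\bibitem[Fan et~al.(2025)]{Fan2025} C.~Fan, M.~Schmidt, and C.~Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. \emph{NeurIPS}, 2025.
\bibitem[Gaunersdorfer and Hofbauer(1995)]{Gaunersdorfer1995} A.~Gaunersdorfer and J.~Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. \emph{Games and Economic Behavior}, 11, 1995.
\bibitem[Gronich and Vardi(2026)]{Gronich2026} E.~Gronich and G.~Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340, 2026.
\bibitem[Gunasekar et~al.(2018)]{Gunasekar2018} S.~Gunasekar, J.~Lee, D.~Soudry, and N.~Srebro. Characterizing implicit bias in terms of optimization geometry. \emph{ICML}, 2018.
\bibitem[Heufer and Hjertstrand(2019)]{Heufer2019} J.~Heufer and P.~Hjertstrand. Homothetic efficiency: Theory and applications. \emph{Journal of Business \& Economic Statistics}, 37(2), 2019.
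\bibitem[Jordan et~al.(2024)]{Jordan2024} K.~Jordan et~al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem[Lewis(1995)]{Lewis1995} A.~S. Lewis. The convex analysis of unitarily invariant matrix functions. \emph{Journal of Convex Analysis}, 2, 1995.
\bibitem[Peng et~al.(2026)]{Peng2026} H.~Peng, H.~Wang, and Y.~Yu. Convergence of practical Muon with finite Newton--Schulz iterations and Nesterov momentum. arXiv:2609.39595, 2026.
\bibitem[Peyr\'e(2026)]{Peyre2026} G.~Peyr\'e. Muon dynamics as a spectral Wasserstein flow. arXiv:2604.04891, 2026.
\bibitem[Samuelson(1950)]{Samuelson1950} P.~A. Samuelson. The problem of integrability in utility theory. \emph{Economica}, 17, 1950.
\bibitem[Shulgin et~al.(2026)]{Shulgin2026} E.~Shulgin, S.~Laing, A.~Orvieto, and P.~Richt\'arik. A quadratic lens on Muon's polar update: Benefits, pitfalls, and the role of Newton--Schulz. arXiv:2610.30280, 2026.
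\bibitem[Soudry et~al.(2018)]{Soudry2018} D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 19, 2018.
\bibitem[Varian(1983)]{Varian1983} H.~R. Varian. Non-parametric tests of consumer behaviour. \emph{Review of Economic Studies}, 50, 1983.
\bibitem[Wu et~al.(2026)]{Wu2026} Y.~Wu, M.~Mansouri, and Z.~Zhu. From spectral to Frobenius: When Muon loses its spectral implicit bias. arXiv:2610.20112, 2026.
\bibitem[Zhang et~al.(2024)]{Zhang2024} C.~Zhang, D.~Zou, and Y.~Cao. The implicit bias of Adam on separable data. \emph{NeurIPS}, 2024.
\end{thebibliography}

\appendix

\section{Useful Lemmas}
Unrolling the momentum gives $N_t=\sum_{j=0}^{t-1}\pi_jG_{t-j}$, where $\pi_0=1-\beta_1\beta_2>0$, $\pi_j=\beta_2(1-\beta_1)\beta_1^j$ for $j\ge1$, and $\sum_{j\ge0}\pi_j=1$. Also,
\[
-\nabla F=\sum_i\omega_i\nabla f_i,\qquad \omega_i=\frac1n\,\frac{e^{-f_i}}{1+\sum_{i'\in I_j}e^{-f_{i'}}}\quad(i\in I_j).
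\]
If every score $f_i$ changes by at most $\delta$, then every $\log\omega_i$ changes by at most $2\delta$.

\begin{lemma}\label{lem:track}
Let $a_t>0$ satisfy $|\log(a_{t+1}/a_t)|\le\delta_t\to0$. Then $\sum_{j<t}\pi_ja_{t-j}/a_t\to1$, at a rate depending only on $(\delta_t)$, $\beta_1$, and $\beta_2$. If $b_t\to b$ in $\mathcal S$, then $\sum_{j<t}\pi_ja_{t-j}b_{t-j}/a_t\to b$.
\end{lemma}
\begin{proof}
The ratio $a_{t-j}/a_t$ lies between the two numbers $\exp(\pm\sum_{i=t-j}^{t-1}\delta_i)$, which tend to $1$ for fixed $j$. Choose $\lambda>0$ with $\beta_1e^\lambda<1$. Both numbers are at most $Ce^{\lambda j}$, where $\log C=\sum_i(\delta_i-\lambda)_+<\infty$. Dominated convergence in $j$ proves both claims.
\end{proof}

Write $\omega_{t,i}=\omega_i(X_t)$ and $\tilde\omega_{t,i}=\sum_{j<t}\pi_j\omega_{t-j,i}$. Assumption~\ref{as:gain} gives $\frac23s\le\phi(s)\le us$. Hence, as in \citet{Peng2026},
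\begin{equation}\label{eq:basic}
\ip G{\Psi(G)}\ge\tfrac23\|G\|_\F,\qquad \tfrac23\le\|\Psi(G)\|_\F\le u\sqrt L\qquad(G\ne0).
\end{equation}
Linear scores thus change by $O(\gamma_t)$ per step, and Lemma~\ref{lem:track} yields
\begin{equation}\label{eq:weights}
N_t=\sum_i\tilde\omega_{t,i}A_i,\qquad \tilde\omega_{t,i}/\omega_{t,i}\to1,\qquad \omega_{t+1,i}/\omega_{t,i}\to1.
\end{equation}

The next lemma realizes a prescribed gradient spectrum by a dataset. In the multiclass case this takes a construction, since each $A_i$ has rank at most one.

\begin{lemma}\label{lem:embed}
Let $L=1$ and $m\le r$. There is a linear map $\iota:\R^m\to\mathcal S$ such that $\iota x$ has singular values $|x_i|$, padded with zeros, and the following holds. For every norm, every nonzero $x\ge0$, and every $v$ with $\ip xv>0$,
\begin{equation}\label{eq:embed}
\cR(\|\cdot\|)\le\frac{\ip x{\Psi(x)}}{\ip xv}\cdot\frac{\|\iota v\|}{\|\iota\Psi(x)\|}.
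\end{equation}
If $m\le k/2$, the same statement holds for $\Rmc$.
\end{lemma}
\begin{proof}
For $\cR$, take $\iota=\diag$ and the single example $A_1=\iota x$. Then $X_t=\Gamma_t\,\iota\Psi(x)$, and $\mu^\star\ge\mu(\iota v)$ gives \eqref{eq:embed}. For $\Rmc$, pad with zeros so that $m=k/2$, and scale so that $\|x\|_2=1$.

\noindent\textbf{Step 1: The dataset.}
Index classes and coordinates by $\mathbb F_2^{\log_2k}$, and let $U$ be the orthogonal matrix $U_{y\chi}=k^{-1/2}(-1)^{y\cdot\chi}$. For $c\ne0$, the set $E_c=\{\chi:c\cdot\chi=1\}$ has $k/2$ elements. Fix $c_0\ne0$, list the coordinates in $E_{c_0}$ first, and put $\iota v=U\diag(v,0)$. For a parameter $\kappa\ge4k^3$, let $\lambda=(x,\kappa\one)$. Give class $y$ the single example $h_y=\diag(\lambda)U^\top e_y$.

At $X=U\diag(w)$, the score of class $y$ against class $y+c$ is
\[
f_c=\frac2k\sum_{\chi\in E_c}\lambda_\chi w_\chi,
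\]
which does not depend on $y$. Moreover, $\sum_y(e_y-e_{y+c})h_y^\top=2U\diag(\lambda_\chi1_{\chi\in E_c})$. By induction, $X_t=U\diag(w_t)$, where
\[
w_{t+1}=w_t+\gamma_t\Psi(\sigma_t),\qquad \sigma_{t,\chi}=\lambda_\chi\sum_{c:\,\chi\in E_c}\frac{\tilde\omega_{t,c}}{\tilde\omega_{t,c_0}}\ge0.
\]

\noindent\textbf{Step 2: One competitor dominates.}
Let $\theta_t=\max_{c\ne0,c_0}\omega_{t,c}/\omega_{t,c_0}$, and note that $\omega_c/\omega_{c_0}=e^{f_{c_0}-f_c}$. Let $c$ attain the maximum at time $t+1$. By \eqref{eq:weights}, for large $t$ we have $\tilde\omega_{t,c'}/\tilde\omega_{t,c_0}\le2\theta_{t+1}$ for all $c'\ne0,c_0$, and $\tilde\omega_{t,c}/\tilde\omega_{t,c_0}\ge\theta_{t+1}/2$. In particular,
\begin{equation}\label{eq:sigma}
\|\sigma_t-(x,0)\|_2\le2k^{3/2}\kappa\,\theta_{t+1}.
\end{equation}
Suppose that $\theta_{t+1}\ge\kappa^{-3/2}$. Since $c$ and $c_0$ are linearly independent, there is $\chi\in E_c\setminus E_{c_0}$, and
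\[
\frac{\sigma_{t,\chi}}{\|\sigma_t\|_2}\ge\frac{\kappa\theta_{t+1}/2}{1+2k^{3/2}\kappa\theta_{t+1}}\ge\frac1{4\sqrt\kappa}.
\]
No coordinate of $w$ decreases. Using $\phi(s)\ge\frac23s$, step $t$ therefore raises $f_c$ by at least $\gamma_t\sqrt\kappa/(3k)\ge\frac43\gamma_t$. It raises $f_{c_0}$ by at most $\frac54\gamma_t$. Thus, for all large $t$,
\[
\theta_{t+1}\le\max\{\kappa^{-3/2},\ \theta_te^{-\gamma_t/12}\}.
\]
Since $\Gamma_t\to\infty$, eventually $\theta_t\le\kappa^{-3/2}$, and the right side of \eqref{eq:sigma} is at most $2k^{3/2}\kappa^{-1/2}$.

\noindent\textbf{Step 3: Comparing margins.}
Let $o_\kappa(1)$ denote a term that vanishes as $\kappa\to\infty$. Continuity of $\Psi$ at $(x,0)$ gives $\limsup_t\|w_t/\Gamma_t-(\Psi(x),0)\|_2=o_\kappa(1)$. Bounding the smallest score by $f_{c_0}$,
\[
\limsup_t\mu(X_t)\le\frac{2\ip x{\Psi(x)}}{k\|\iota\Psi(x)\|}+o_\kappa(1).
\]
The vector $w=(v,\kappa^{-1/2}\one)$ has $f_{c_0}=\frac2k\ip xv$, and all its other scores are at least $\frac2k(\sqrt\kappa-\|v\|_2)$. For large $\kappa$ the dataset is therefore separable, with $\mu^\star\ge2\ip xv/(k\|\iota v\|)-o_\kappa(1)$. Divide and let $\kappa\to\infty$.
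\end{proof}

\begin{lemma}\label{lem:det}
Suppose that $\phi$ has at least three nonzero monomials, and let $c>0$. The determinant with rows $(s_i,\phi(s_i),s_i\phi'(s_i))$, $i=1,2,3$, does not vanish identically on any nonempty relatively open subset of $\{s\in(0,\infty)^3:\|s\|_2^2=c\}$.
\end{lemma}
\begin{proof}
Write $\phi(s)=sh(s^2)$, $h(z)=\sum_jh_jz^j$, and $z_i=s_i^2$. The determinant is $2s_1s_2s_3\Delta(z)$, where $\Delta=\det[1,h(z_i),z_ih'(z_i)]$. Let $d>e\ge1$ be the two largest exponents in $h$. The top homogeneous part of $\Delta$ is $(d-e)h_dh_e\det[1,z_i^e,z_i^d]$.

If the claim fails, $\Delta$ vanishes on the whole plane $\sum_iz_i=c$, so its top part vanishes on $\sum_iz_i=0$. Differentiating along $(1+t,1-t,-2)$ at $t=0$ gives $g(d)=g(e)$, where $g(j)=((-2)^j-1)/j$. On even integers, $g$ is positive and strictly increasing. On odd integers it is negative, with $g(1)=g(3)>g(5)>\cdots$. Hence $(d,e)=(3,1)$. But then $h=h_0+h_1z+h_3z^3$ and $\Delta=2h_1h_3(z_1+z_2+z_3)\prod_{i<j}(z_j-z_i)$, which does not vanish identically on $\sum_iz_i=c$.
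\end{proof}

The lemma covers the quintic with $J\ge1$ and the cubic with $J\ge2$. In both cases $\phi$ has a positive linear coefficient, a negative cubic coefficient, and degree at least five.

\section{Proof of Proposition~\ref{prop:gain}}
\begin{proof}
For $a\ge1$, let $\psi_a(s)=as/\sqrt{1+(a^2-1)s^2}$ on $[0,1]$. These maps are increasing, and they satisfy $\psi_a\circ\psi_b=\psi_{ab}$ and $\psi_u(s)\ge\min\{us,1\}/\sqrt2$. Put $z=s^2$.

The cubic maps $[0,1]$ into itself and satisfies $p(s)\le\frac32s$. It also satisfies $p\ge\psi_{3/2}$, because
\[
(1-z/3)^2(1+5z/4)=1+z(1-z)(21-5z)/36\ge1.
\]
Induction gives $\psi_u(s)\le\phi(s)\le\min\{us,1\}$.

For the quintic, let $a=3.4445$. \citet[Appendix D.2]{Peng2026} show that $p$ maps each of $[0,\frac54]$ and $[\frac{17}{25},\frac54]$ into itself, and that $p(s)\le as$ on $[0,\frac54]$. This gives the upper bound. For the lower bound, use $p(s)\ge as(1-1.39z)$. This concave minorant exceeds $0.8$ at $s=\frac12$ and at $s=\frac{17}{25}$, so $p\ge\frac{17}{25}$ on $[\frac12,\frac54]$. For $s\le\frac12$,
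\[
(1-1.39z)^2\bigl(1+(a^2-1)z\bigr)\ge(1-2.78z)(1+10z)\ge1,
\]
so $p(s)\ge\psi_a(s)$. Splitting according to whether the current iterate is below $\frac12$, induction gives $\phi(s)\ge\min\{\psi_u(s),\frac{17}{25}\}\ge\frac23\min\{us,1\}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ratio}}
\begin{proof}
By \eqref{eq:basic} and equivalence of norms, $\alpha>0$. Let $\Omega_t=\sum_i\omega_{t,i}$ and $P_t=\sum_i\omega_{t,i}A_i/\Omega_t$. Pairing $P_t$ with a unit max-margin classifier gives $\|P_t\|^\circ\ge\mu^\star$.

\noindent\textbf{Step 1: Relative tracking.}
Scores change by $o(1)$ along the segment $[X_t,X_{t+1}]$. Together with \eqref{eq:weights}, this gives, uniformly for $Y$ on the segment,
\begin{equation}\label{eq:rel}
N_t=\Omega_t(P_t+o(1)),\qquad-\nabla F(Y)=\Omega_t(P_t+o(1)).
\end{equation}
In particular, $N_t\ne0$ and $\|O_t\|_\F\ge\frac23$ for large $t$.

\noindent\textbf{Step 2: Descent.}
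Integrating along the segment and using the definition of $\alpha$,
\begin{equation}\label{eq:descent}
F(X_t)-F(X_{t+1})=\gamma_t\ip{N_t}{O_t}+o(1)\,\Omega_t\gamma_t\|O_t\|\ge(\alpha\mu^\star-o(1))\,\Omega_t\gamma_t\|O_t\|.
\end{equation}

\noindent\textbf{Step 3: Vanishing loss.}
By \eqref{eq:descent}, the loss eventually decreases and $\sum_t\gamma_t\Omega_t<\infty$. Thus $\Omega_t\to0$ along a subsequence. Since $\Omega_t=\frac1n\sum_j(1-e^{-F_j(X_t)})$, the loss tends to zero along that subsequence, and hence along the whole sequence. The same identity gives $\Omega_t/F(X_t)\to1$.

\noindent\textbf{Step 4: Margin and path length.}
Let $S_t=\sum_{j<t}\gamma_j\|O_j\|$, which tends to infinity. Divide \eqref{eq:descent} by $F(X_t)$, use $\log x\le x-1$, and sum. This gives $-\log F(X_t)\ge(\alpha\mu^\star-o(1))S_t$. Since $e^{-f_i}\le e^{nF}-1$, we obtain
\[
\min_if_i(X_t)\ge(\alpha\mu^\star-o(1))S_t.
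\]
The bound $\|X_t\|\le\|X_1\|+S_t$ proves the margin guarantee.

For the converse, use the single example $A_1=G\ne0$, as in \citet{Wu2026}. Every $N_t$ is a positive multiple of $G$, so $X_t=\Gamma_t\Psi(G)$, while $\mu^\star=\|G\|^\circ$. Taking the infimum over $G$ gives $\cR\le\alpha$.
\end{proof}

\section{Proof of Corollary~\ref{cor:hom}}
\begin{proof}
Put $A_i=\nabla f_i(\bar X)$ and $\nu_t=\max\{1,\|X_t\|\}^{D-1}$. Euler's identity gives $\ip{A_i}{\bar X}=Df_i(\bar X)$, so these $A_i$ have maximum margin $\mu^\star>0$. By homogeneity, $\nabla f_i=\nu_t(A_i+o(1))$ uniformly on $[X_t,X_{t+1}]$. The scores therefore change by $O(\gamma_t\nu_t)=o(1)$, and $\nu_{t+1}/\nu_t\to1$. Apply Lemma~\ref{lem:track} with $a_t=\nu_t\omega_{t,i}$ and $b_t=\nabla f_i(X_t)/\nu_t$. It gives \eqref{eq:rel} with $\nu_t\Omega_t$ in place of $\Omega_t$.

Since $\nu_t\ge1$, Steps 2--4 now yield $\min_if_i(X_t)\ge(\alpha\mu^\star-o(1))S_t$ with $S_t=\sum_{j<t}\nu_j\gamma_j\|O_j\|$. The mean value theorem gives $\|X_t\|^D\le(D+o(1))S_t$. Dividing shows that $D\min_if_i(\bar X)\ge\alpha\mu^\star$, which is the claim.
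\end{proof}

\section{Proofs of the optimal-norm results}

\subsection{Proof of Proposition~\ref{prop:test}}
\begin{proof}
Since $\|G\|^\circ\ge\ip G{\Psi(G')}/\|\Psi(G')\|$,
\[
\alpha\le\frac{\ip G{\Psi(G)}}{\ip G{\Psi(G')}}\cdot\frac{\|\Psi(G')\|}{\|\Psi(G)\|}.
\]
Exchange $G$ and $G'$ and multiply the two inequalities.
\end{proof}

Applying \eqref{eq:embed} to $(x,\Psi(y))$ and to $(y,\Psi(x))$ gives, in the same way, for positive $x,y\in\R^m$,
\begin{equation}\label{eq:vectest}
\cR^2\le Q(x,y)\quad\text{if }m\le r,\qquad \Rmc^2\le Q(x,y)\quad\text{if }m\le k/2.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:one}}
\begin{proof}
For a vector $x\ge0$, write $\bar x_i=\min\{ux_i,1\}$. For the lower bounds, Theorem~\ref{thm:ratio} and $\Rmc\ge\cR$ reduce the task to bounding $\alpha$.

\noindent\textbf{Step 1: Alignment and energy.}
Let $\|G\|_\F=1$, let $s$ be its vector of singular values, and put $K=\ip s{\bar s}\ge1$. Assumption~\ref{as:gain} gives $\frac23\bar s\le\Psi(s)\le\frac54\bar s$. For a unitarily invariant norm, identified with the corresponding vector norm, it follows that
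\begin{equation}\label{eq:clip}
\frac{\ip G{\Psi(G)}}{\|G\|^\circ\|\Psi(G)\|}\ge\frac8{15}\cdot\frac K{\|s\|^\circ\|\bar s\|}.
\end{equation}
Split $s=s_H+s_T$, where $s_H$ keeps the entries that are at least $1/u$. Then $K=\|s_H\|_1+u\|s_T\|_2^2$, and
\begin{equation}\label{eq:K}
\|s_H\|_1\le K,\qquad\|s_H\|_{4/3}\le\sqrt K,\qquad\|s_T\|_2\le\sqrt{K/u},\qquad\|\bar s\|_4^4\le\|\bar s\|_2^2\le uK.
\end{equation}
The second bound uses $\|x\|_{4/3}^2\le\|x\|_1\|x\|_2$. The last is the energy inequality of \citet{Peng2026} for the clipped map, and follows from $\bar s_i\le us_i$.

\noindent\textbf{Step 2: The norm \eqref{eq:norm}.}
Let $\lambda=\rho^{1/4}$. The dual of $\|\cdot\|_{(u)}$ is at most each of $\|\cdot\|_1$, $u^{1/4}\|\cdot\|_{4/3}$, and $u^{5/8}\|\cdot\|_2$. Use the first two on $s_H$ and the last two on $s_T$, together with $\|s_T\|_{4/3}\le r^{1/4}\|s_T\|_2$. By \eqref{eq:K},
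\begin{equation}\label{eq:pd}
\|s\|_{(u)}^\circ\le\min\{K,u^{1/4}\sqrt K\}+\lambda\sqrt K,\qquad\|\bar s\|_{(u)}\le\max\{K^{1/4},u^{-1/8}\sqrt K\}.
\end{equation}
We show that the product of these two norms is at most $(1+\lambda)K$.

If $r>u^{3/2}$ and $K>\sqrt u$, then $\lambda=u^{1/8}$. The product is at most $(\lambda^2+\lambda)\sqrt K\cdot\sqrt K/\lambda$, as required.

In the remaining cases we claim that $\|\bar s\|_{(u)}\le\tau:=\min\{K^{1/4},\lambda\}$. If $r>u^{3/2}$ and $K\le\sqrt u$, this follows from \eqref{eq:pd}. If $r\le u^{3/2}$, the inequality $\|\bar s\|_2\le r^{1/4}\|\bar s\|_4$ shows that the second term of \eqref{eq:norm} dominates the third. The claim then follows from $\|\bar s\|_\infty\le1$ and $\|\bar s\|_4^4/u\le\min\{K,r/u\}$. Since $\sqrt K\ge\tau^2$ and $1\le\tau\le\lambda$, the product is at most
\[
(K+\lambda\sqrt K)\tau\le K(\tau+\lambda/\tau)\le K(1+\lambda).
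\]
With \eqref{eq:clip}, this proves (i).

\noindent\textbf{Step 3: An obstruction for every norm.}
For $x\ge0$ with $1\le\|x\|_2^2\le3$, Assumption~\ref{as:gain} gives
\begin{equation}\label{eq:compare}
\tfrac2{3\sqrt3}\,\bar x\le\Psi(x)\le\tfrac54\,\bar x.
\end{equation}
Statement (ii) is trivial if $\rho<4$. Otherwise $\rho u=\min\{r,u^{3/2}\}$, and $m=\lfloor\rho u/2\rfloor$ satisfies $u\le\rho u/4\le m\le\min\{r/2,u^{3/2}\}$. With $b=\lceil u\rceil\le m$, define
\[
x=\bigl(\underbrace{u^{-1/2},\dots,u^{-1/2}}_{b},\underbrace{u^{-1},\dots,u^{-1}}_{m-b}\bigr),\qquad
y=\bigl(1,\underbrace{u^{-1},\dots,u^{-1}}_{b-1},\underbrace{(um)^{-1/2},\dots,(um)^{-1/2}}_{m-b}\bigr).
\]
Both squared norms lie in $[1,3]$. We have $\bar x=\one$, while $\bar y$ consists of $b$ ones followed by entries $\sqrt{u/m}$. Therefore
\[
\ip x{\bar x}\le\frac{2b}{\sqrt u},\qquad\ip x{\bar y}\ge\frac b{\sqrt u},\qquad\ip y{\bar y}\le3,\qquad\ip y{\bar x}\ge\sqrt{m/u}.
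\]
By \eqref{eq:compare}, $Q(x,y)\le(15\sqrt3/8)^2\cdot6\sqrt{u/m}\le128\rho^{-1/2}$. Now \eqref{eq:vectest} proves (ii).

\noindent\textbf{Step 4: Spectral and Frobenius norms.}
By \eqref{eq:K} and $K\ge1$,
\[
\|s\|_1\|\bar s\|_\infty\le K\bigl(1+\sqrt{r/u}\bigr),\qquad\|s\|_2\|\bar s\|_2\le K\sqrt{\min\{u,r\}}.
\]
The lower bounds in (iii) follow from \eqref{eq:clip}. For the upper bounds we use \eqref{eq:embed} and \eqref{eq:compare}. If $m\ge u$, the vector
\begin{equation}\label{eq:spike}
z=\bigl(1,(um)^{-1/2},\dots,(um)^{-1/2}\bigr)\in\R^m
\end{equation}
satisfies $1\le\|z\|_2^2\le2$, $\ip z{\bar z}\le2$, $\|z\|_1\ge\sqrt{m/u}$, and $\|\bar z\|_\infty=1$. For $r\ge4u$, taking $m=\lfloor r/2\rfloor$, $x=z$, and $v=\one$ bounds the spectral ratio by $O(\sqrt{u/r})$. For $r<4u$, the trivial bound $1$ suffices. For the Frobenius norm, take $x=v=(1,u^{-1},\dots,u^{-1})$ of length $m=\lceil\min\{u,r\}/2\rceil$. Then $1\le\|x\|_2^2\le2$, $\ip x{\bar x}\le2$, and $\|\bar x\|_2=\sqrt m$, so the ratio is $O(m^{-1/2})$.
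\end{proof}

\subsection{Proof of Corollary~\ref{cor:five}}
\begin{proof}
Here $u<485<2.2^8$, so Theorem~\ref{thm:one}(i) gives a ratio above $8/(15\cdot3.2)=1/6$. For the upper bound, let $s_2=0.0045$ and $s_1=(1-s_2^2)^{1/2}>0.9999$. To four decimals, their successive images under $p$ are
\[
s_1:\ 0.7010,\ 1.1136,\ 0.7207,\ 1.0900,\ 0.6964;\qquad s_2:\ 0.0155,\ 0.0534,\ 0.1831,\ 0.6018,\ 1.1925.
\]
We need only $\phi(s_1)<0.7$ and $1.19<\phi(s_2)<1.2$. For $x=(s_1,s_2)$ and $y=(s_2,s_1)$,
\[
\sqrt{Q(x,y)}=\frac{s_1\phi(s_1)+s_2\phi(s_2)}{s_1\phi(s_2)+s_2\phi(s_1)}<\frac{0.7054}{0.9999\cdot1.19}<\frac35.
\]
Apply \eqref{eq:vectest}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}
\begin{proof}
In the stated norm, $\|\Psi(G)\|\le\frac54$. The dual norm is a sum over blocks. By \eqref{eq:K}, a block of unit Frobenius norm contributes at most
\[
\|s_H\|_1+\min\{\sqrt r,u\}\|s_T\|_2\le(1+\bar\rho^{1/2})K
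\]
to $\|G\|^\circ$, and at least $\frac23K$ to $\ip G{\Psi(G)}$. Both contributions scale linearly with the block. Summing and applying Theorem~\ref{thm:ratio} gives the lower bound.

For the upper bound we may assume that $\bar\rho\ge2$. Then $m=\lfloor\bar\rho u\rfloor$ satisfies $u\le\bar\rho u/2\le m\le\min\{r,u^2\}$. In particular, $\Psi(\one)\ge\frac23\one$ in $\R^m$. With $z$ from \eqref{eq:spike}, take the tuples of diagonal blocks $G=(z,\epsilon\one,0,\dots,0)$ and $G'=(\epsilon\one,z,0,\dots,0)$. Their images under $\Psi$ do not depend on $\epsilon>0$. Letting $\epsilon\downarrow0$ in Proposition~\ref{prop:test} gives
\[
\alpha\le\frac{\ip z{\Psi(z)}}{\ip z{\Psi(\one)}}\le\frac{15}4\sqrt{u/m}\le6\bar\rho^{-1/2}.\qedhere
\]
\end{proof}

\section{Proofs of the exactness and nonconvergence results}
At a unit vector $x$, differentiation gives
\begin{equation}\label{eq:jac}
D\Psi(x)=\diag(\phi'(x_i))-b(x)x^\top,\qquad b(x)_i=x_i\phi'(x_i).
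\end{equation}

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
(i) Let $e=(\cos\theta,\sin\theta)$ and $e^\perp=(-\sin\theta,\cos\theta)$. Write $\Psi(e)=A(\theta)e+T(\theta)e^\perp$, where $A\ge\frac23$. Since $\Psi$ commutes with signed permutations, $T/A$ is odd and $\pi/2$-periodic. Define
\[
g(\theta)=\exp\int_0^\theta\frac{T(\vartheta)}{A(\vartheta)}\,d\vartheta,\qquad\nu(\varrho e)=\varrho\,g(\theta)\quad(\varrho\ge0).
\]
Then $g$ is even and $\pi/2$-periodic. Hence $\nu$ is well defined, smooth off the origin, and invariant under signed permutations. Its gradient is $ge+g'e^\perp=(g/A)\Psi(e)$. Computing $\det(\nabla\nu,\partial_\theta\nabla\nu)$ from both expressions gives
\[
g(g+g'')=(g/A)^2\bigl[\cos\theta\,\phi(\cos\theta)\phi'(\sin\theta)+\sin\theta\,\phi(\sin\theta)\phi'(\cos\theta)\bigr]\ge0.
\]
The Hessian $\varrho^{-1}(g+g'')e^\perp e^{\perp\top}$ is therefore positive semidefinite. So $\nu$ is convex on lines that miss the origin, and on all lines by continuity. It is thus a norm.

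For a norm $\nu$ invariant under signed permutations, $G\mapsto\nu(\sigma(G))$ is a unitarily invariant norm. If $\nu$ is differentiable at $\sigma$, this matrix norm is differentiable at $G=U\diag(\sigma)V^\top$, with gradient $U\diag(\nabla\nu(\sigma))V^\top$ \citep{Lewis1995}. Here that gradient is a positive multiple of $\Psi(G)$. Let $\|\cdot\|$ be the dual of this matrix norm. Then $\ip G{\Psi(G)}=\|G\|^\circ\|\Psi(G)\|$, so $\alpha=1$. The dual of a smooth norm in finite dimension is strictly convex, so the unit max-margin classifier is unique. Theorem~\ref{thm:ratio} and compactness of the unit sphere give convergence to it.

(ii) Suppose that the ratio in question equals $1$, and apply Lemma~\ref{lem:embed} with $m=3$. Let $\nu$ be the dual of the norm $v\mapsto\|\iota v\|$ on $\R^3$. By \eqref{eq:embed}, $\Psi(x)/\|\iota\Psi(x)\|$ is a subgradient of $\nu$ at every $x>0$. A convex function with a continuous subgradient selection on an open set is differentiable there. Hence
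\[
\Psi(x)=\ip x{\Psi(x)}\,\nabla\log\nu(x)\qquad(x>0).
\]
This identity makes $\log\nu$ smooth, and it implies $\ip\Psi{\operatorname{curl}\Psi}=0$. By \eqref{eq:jac}, the curl at a unit vector is $\pm\,x\times b(x)$. So $\det[x,\Psi(x),b(x)]=0$ on the positive part of the unit sphere, contradicting Lemma~\ref{lem:det}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cycle}}
\begin{proof}
\noindent\textbf{Step 1: A base spectrum.}
The quintic has $p'<0$ on $[0.56,0.57]$. The $(J-1)$-fold composition fixes $0$ and maps $0.57$ to at least $0.57$, by the proof of Proposition~\ref{prop:gain}. It therefore takes the values $0.56$ and $0.57$, in that order, on $[0,0.57]$. Hence $\phi'<0$ somewhere in $(0,1/\sqrt3)$. Also, $\phi'>0$ near zero. By Lemma~\ref{lem:det}, there are positive $s_1,s_2,s_3$ with $\sum_is_i^2=\frac13$ and $\phi'(s_1)>0>\phi'(s_2)$ at which the determinant in that lemma is nonzero.

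Let $z\in\R^9$ be the unit vector consisting of three groups, with three copies of $s_i$ in group $i$. Then $z,\Psi(z),b(z)$ form a basis of the space $C$ of vectors that are constant on each group.

\noindent\textbf{Step 2: Embedding a cyclic game.}
Let $B(v,v')=\ip v{D\Psi(z)v'}$ and
\[
H=\begin{pmatrix}-2&5&-3\\-3&-2&5\\5&-3&-2\end{pmatrix}.
\]
We construct $v_1,v_2,v_3\perp\Psi(z)$ with sum zero and $B(v_i,v_j)=H_{ij}$. Choose $c_1,c_2\in C$ orthogonal to $\Psi(z)$, with
\[
\ip{c_1}z=1,\qquad\ip{c_1}{b(z)}=0,\qquad\ip{c_2}z=0,\qquad\ip{c_2}{b(z)}=8.
\]
By \eqref{eq:jac}, $B(c_1,c_2)-B(c_2,c_1)=8=H_{12}-H_{21}$. The matrix $(H_{ij}-B(c_i,c_j))_{i,j\le2}$ is therefore symmetric, and so is a difference of two Gram matrices.

Let $E_+$ and $E_-$ be the planes of zero-sum vectors supported on the first and second groups. On them, $B$ equals $\phi'(s_1)$ and $\phi'(s_2)$ times the inner product, respectively. The spaces $C,E_+,E_-$ are mutually orthogonal, both for the inner product and for $B$ in either order. Adding suitable vectors of $E_+\oplus E_-$ to $c_1,c_2$ thus gives $v_1,v_2$. Set $v_3=-v_1-v_2$. The remaining identities hold because all row and column sums of $H$ vanish.

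For a probability vector $q$, with indices taken modulo $3$,
\begin{equation}\label{eq:game}
q^\top Hq=-3\|q-\tfrac13\one\|_2^2,\qquad q_{j-1}=0\ \Longrightarrow\ (Hq)_{j+1}-(Hq)_j=-q_j-7q_{j+1}\le-1.
\end{equation}

\noindent\textbf{Step 3: The score dynamics.}
Use the examples $A_i=\diag(z+\epsilon v_i)$ with multiplicities $(n_1,n_2,n_3)=(2,1,1)$. They are separated by $\diag\Psi(z)$. The iterates have the form $X_t=\diag(w_t)$, with
\[
w_{t+1}=w_t+\gamma_t\Psi\Bigl(z+\epsilon\sum_j\tilde q_{t,j}v_j\Bigr),
\]
where $\tilde q_t$ is the probability vector of momentum weights of the three types. Put $\zeta_{t,i}=\epsilon\ip{v_i}{w_t}$, so that $\sum_i\zeta_{t,i}=0$. Let $q_t$ be the probability vector proportional to $(n_ie^{-\zeta_{t,i}})_i$.

For small $\epsilon$, every score increment lies in $[c\gamma_t,c'\gamma_t]$, with $c,c'>0$ independent of $\epsilon$. The logistic denominators thus tend to $1$ uniformly in $\epsilon$. Lemma~\ref{lem:track} then gives $\tilde q_t-q_t\to0$, also uniformly. Expanding $\Psi$ at $z$ and using $v_i\perp\Psi(z)$, we find that for every $\eta>0$ there are $t_0$ and $\epsilon_0>0$ such that
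\begin{equation}\label{eq:zeta}
\zeta_{t+1}-\zeta_t=\epsilon^2\gamma_t(Hq_t+\xi_t),\qquad\|\xi_t\|_\infty\le\eta\qquad(t\ge t_0,\ 0<\epsilon\le\epsilon_0).
\end{equation}

\noindent\textbf{Step 4: Escape and cycling.}
The function $V(\zeta)=\log\sum_in_ie^{-\zeta_i}$ is convex, with gradient $-q$ and $V(0)=\log4$. If $\sum_i\zeta_i=0$ and $V(\zeta)\ge\log3.9$, then
\[
q_1q_2q_3=2e^{-3V}\le2/3.9^3<1/27.
\]
Hence there is an absolute constant $\eta\in(0,\frac14]$ such that $3\|q-\frac13\one\|_2^2\ge2\eta$ at all such points. Take $t_0$ for this $\eta$. Then fix $\epsilon\le\epsilon_0$ so small that $V(\zeta_{t_0})\ge\log3.9$, which is possible because $\|w_t\|_2\le u\Gamma_t$. Convexity, \eqref{eq:game}, and \eqref{eq:zeta} give, by induction,
\[
V(\zeta_{t+1})\ge V(\zeta_t)+\eta\epsilon^2\gamma_t\qquad(t\ge t_0).
\]
Thus $\|\zeta_t\|_2$ grows at least linearly in $\Gamma_t$. Consequently $\|w_t\|_2\to\infty$ and $\liminf_t\|\zeta_t\|_2/\|w_t\|_2>0$.

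Suppose that $w_t/\|w_t\|_2$ converges. Then $\zeta_t/\|w_t\|_2$ has a nonzero limit with zero sum. Its coordinates are not all equal, so $q_{t,j-1}\to0$ for an index $j-1$ at which the limit is largest. By \eqref{eq:game} and \eqref{eq:zeta}, the increments of $\zeta_{t,j+1}-\zeta_{t,j}$ are then at most $\epsilon^2\gamma_t(-\frac12+o(1))$. This difference tends to $-\infty$, so $q_{t,j}\to0$. Repeating the argument with $j+1$ in place of $j$ gives $q_{t,j+1}\to0$. This contradicts $\sum_iq_{t,i}=1$.
\end{proof}

\end{document}
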